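# Cyclic Cluster-DAGs are universal: no complete causal calculus exists for arbitrary variable clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A Cluster-DAG (C-DAG) records causal relations between groups of variables and stands for all acyclic diagrams that agree with them. Yvernes et al. allowed cycles between clusters, gave a calculus that is complete rule by rule, and left open whether it derives every identifiable effect. We prove that neither this calculus nor any other does. The reason is that cyclic C-DAGs are universal. Any collection of causal graphs defined by a Boolean formula, latent variables included, can be compiled in polynomial time into one C-DAG with clusters of at most two variables, preserving identifiability and sharp bounds. A second construction simulates any list of DAGs without using latent confounders. We deduce that identifiability in cyclic C-DAGs is undecidable, and in fact $\Pi^0_1$-complete. This holds for strictly positive distributions, with no bidirected edges, no self-loops, and at most two variables per cluster.

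## 1 Introduction

An interventional distribution $P(y\mid do(x))$ is identifiable when observational data and causal assumptions determine it. If the assumptions form a fully specified diagram, identifiability is decidable in polynomial time, and the do-calculus derives every identifiable effect (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Often, however, causal relations are known only between groups of variables. Anand et al. (2023) introduced C-DAGs for this situation and extended the complete identification algorithm to them, provided that the graph on clusters is acyclic.

Yvernes et al. (2025a) removed that proviso. For clusters of known sizes, they determine exactly when a rule of the do-calculus applies in all compatible graphs, and they show that three variables per cluster suffice for the test. They leave two problems open: the global completeness of their calculus, and interventions on individual variables within clusters.

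We answer the first negatively, for every possible calculus, and reduce identification in the second to the cluster-level problem. Our starting point is a feature of their framework: the underlying graph is acyclic, so two paths that are each possible may be impossible together. We use such conflicts to enforce arbitrary logical constraints on a causal graph. The difficulty is that every auxiliary variable we add is observed, and could reveal which graph is the true one. We give two ways of preventing this, one with latent confounders and one without.

Several earlier results are close. Ferreira and Assaad (2025) prove rule-by-rule completeness when cluster sizes are unknown. Yvernes et al. (2025b) compare notions of identifiability for general collections of diagrams. Kivva et al. (2026) show that the do-calculus is incomplete when the graph is known but only several marginals are observed. Implication between conditional independences is undecidable (Li, 2023; Kühne and Yashfe, 2022), even when the premises are two Bayesian networks (Li, 2024). Li's reduction uses deterministic relations, which the positivity assumption of causal identification excludes, so we prove the positive variant that we need.

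Our contributions are the following.

1. Cyclic C-DAGs simulate every collection of causal graphs described by a Boolean formula, with polynomial overhead (Theorem 1).
2. C-DAGs without bidirected edges simulate every list of DAGs (Theorem 2).
3. Identifiability of cluster queries is $\Pi^0_1$-complete, and the existence of a closed-form estimand is undecidable (Theorem 3). Hence no sound calculus is globally complete.

Section 2 fixes definitions, Section 3 gives the simulations, and Section 4 derives undecidability. Sections 5 and 6 discuss scope and conclude. Proofs are in the appendix.

## 2 Preliminaries

**Structural causal models.** A *model* is an acyclic structural causal model with independent exogenous variables (Pearl, 2009). Its diagram has a bidirected edge between two observed variables when they share an exogenous variable. As usual, a function may ignore some of its arguments. Observed variables have arbitrary finite ranges. A model is *positive* if every joint value of its observed variables has positive probability.

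The finite list of all observational and interventional probabilities is an average over the values of any one exogenous variable. Applying Carathéodory's theorem to each exogenous variable in turn gives a standard fact (cf. Rosset et al., 2018).

> **(F)** Without changing these probabilities, every exogenous variable can be given a finite range whose size depends only on the observed ranges.

**Cluster-DAGs.** We follow Yvernes et al. (2025a). A C-DAG $\mathcal G^C$ is a mixed graph, possibly cyclic, on a partition of the observed variables. We write ${}^kV$ for a cluster of size $k$, and identify a singleton with its variable. An acyclic diagram $\mathcal G^m$ is *compatible* with $\mathcal G^C$ if, for each type of edge, two clusters are joined exactly when some of their variables are. The compatible diagrams form the class $\mathcal C(\mathcal G^C)$. A *cluster query* is a query $P(y\mid do(x))$ in which $\mathcal X$ and $\mathcal Y$ are disjoint unions of clusters.

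**Definition 1 (Identifiability).** Let $\mathfrak F$ be a collection of graphs on the same observed variables. A model of $\mathfrak F$ is a model of one of its members.

- The *identified set* of a query at $P$ is the set of its values in the models of $\mathfrak F$ with observational distribution $P$.
- The query is *identifiable* if this set has at most one element for every positive $P$.
- It is identifiable *in closed form* if one finite expression, built from marginals of $P$ by arithmetic operations and sums over variables, equals it in every positive model of $\mathfrak F$.

For a C-DAG, these notions refer to $\mathfrak F=\mathcal C(\mathcal G^C)$.

## 3 Simulating Collections of Graphs by Cyclic C-DAGs

### 3.1 Described collections

**Definition 2 (Described collection).** Let $\mathcal V$ be a set of at least two observed variables and $\mathcal L$ a set of parentless latent variables. Let $\Phi$ be a satisfiable formula in conjunctive normal form. Its Boolean variables include one variable $b_{UV}$ for each $V\in\mathcal V$ and $U\in(\mathcal V\cup\mathcal L)\setminus\{V\}$. An assignment $\beta$ defines the graph $\mathcal G(\beta)$ with arrows $\{U\to V:\beta(b_{UV})=1\}$. If this graph is acyclic for every satisfying $\beta$, then $\Phi$ *describes*
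$$\mathfrak F=\{\mathcal G(\beta):\beta\text{ satisfies }\Phi\}.$$

In a model of $\mathcal G(\beta)$, each observed variable is a function of its parents and a private noise. Every nonempty collection of such graphs has a description. Since $\Phi$ may use auxiliary variables, the description has polynomial size whenever membership is in NP. This covers Markov equivalence classes of DAGs, with or without background knowledge, as well as constraints on ancestry or degree.

### 3.2 Relays and ladders

**Definition 3 (Simulating C-DAG).** The C-DAG $\mathcal G^C_\Phi$ is built as follows.

1. Each $V\in\mathcal V$ is a singleton. Each literal $\lambda$ has a singleton $M_\lambda$. Let $\mathcal M$ be the set of the $M_\lambda$.
2. A *relay* labelled $\lambda$ consists of three new clusters, an entry $R$, a gate $C$ and an exit $R'$, with arrows
$$M_\lambda\to{}^1R\to{}^2C\to{}^1R'\to M_{\neg\lambda}.$$
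3. Each $V\in\mathcal V$ has its own *ladder*, which consists of a sequence of layers of relays followed by $V$. First comes one layer for each $U\in(\mathcal V\cup\mathcal L)\setminus\{V\}$, with two relays labelled $b_{UV}$ and $\neg b_{UV}$. The entry of the former is the *$U$-port* of the ladder. Then comes one layer for each clause of $\Phi$, with one relay per literal of the clause.
4. Each exit points to all entries of the next layer, or to $V$ if its layer is the last.
5. Each $U\in\mathcal V$ points to all $U$-ports. For each $U\in\mathcal L$, the $U$-ports are pairwise joined by bidirected edges.
6. Any two distinct clusters of the same ladder are joined by a bidirected edge.

In a compatible graph, call a relay *open* if $R\to C_i\to R'$ for some variable $C_i$ of its gate. A relay need not be open, since its arrows can be realized as $C_1\to R'$ and $R\to C_2$.

**Example 1.** An open relay labelled $\lambda$ gives a directed path from $M_\lambda$ to $M_{\neg\lambda}$. An open relay labelled $\neg\lambda$ gives a path back. By acyclicity, two relays with opposite labels are never both open, even if they lie in different ladders. Intervening on $\mathcal M$ stops the flow of information along these paths, but the constraint on the graph remains.

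### 3.3 Universality

**Theorem 1 (Universality).** *Let $\Phi$ describe $\mathfrak F$, and let $\mathcal X,\mathcal Y\subseteq\mathcal V$ be disjoint. The C-DAG $\mathcal G^C_\Phi$ is computable in polynomial time, has a compatible graph, and satisfies the following.*

1. *$P(y\mid do(x))$ is identifiable in $\mathfrak F$ if and only if $P(y\mid do(x,m))$ is identifiable in $\mathcal G^C_\Phi$.*
2. *For every positive $P$ on $\mathcal V$, let $\widetilde P$ extend $P$ by making all other variables independent and uniform, on a suitable finite set determined by $\mathcal L$ and the ranges of $\mathcal V$. For each $m$, the identified set of the first query at $P$ equals that of the second at $\widetilde P$.*

*Both statements remain true if the gates are given any sizes of at least two.*

The proof encrypts the messages in each ladder with latent keys, in the spirit of the parity models of Shpitser and Pearl (2006).

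### 3.4 Removing the confounders

Without bidirected edges there are no shared keys. We use a different device: an auxiliary variable that transmits an effect in one model is sampled after that effect, from its posterior, in the other.

**Definition 4 (Unconfounded simulation).** Let $\mathcal G_1,\dots,\mathcal G_k$ be DAGs on $\mathcal V$ without latent variables, with $k\ge2$. Take a singleton for each $V\in\mathcal V$, and singletons $S_i\to M_i$ for each $i$. For each pair $(V,i)$, put $\Pi=\mathrm{Pa}(V,\mathcal G_i)$ and add a *gadget* of index $i$. It consists of new clusters ${}^1R,{}^2C,{}^2D$ and the arrows
$$R\to C\rightleftarrows V,\qquad V\to D\rightleftarrows R,\qquad \Pi\to R,\qquad \Pi\to D,$$
$$M_i\to R,\qquad C\to S_j\quad(j\ne i).$$

**Theorem 2 (Simulation without confounders).** *The C-DAG of Definition 4 has a compatible graph. A query $P(y\mid do(x))$ is identifiable in $\{\mathcal G_1,\dots,\mathcal G_k\}$ if and only if $P(y\mid do(x,m_1,\dots,m_k))$ is identifiable in this C-DAG. If the former is identifiable in closed form, so is the latter.*

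## 4 Undecidability: no calculus is complete

A *two-counter machine* has finitely many states, including an accepting and a rejecting halting state. In any other state, it either increments a counter, or branches on whether a counter is zero and decrements it if not. It starts with empty counters. From a Turing machine and an input, one can compute a two-counter machine that accepts, rejects or runs forever exactly when the Turing machine does (Minsky, 1967).

**Proposition 1.** *From a two-counter machine one can compute two DAGs $\mathcal G_1,\mathcal G_2$ on the same variables, and variables $X^*,Y^*$, such that in $\{\mathcal G_1,\mathcal G_2\}$ the query $P(y^*\mid do(x^*))$ is*

- *identifiable in closed form if the machine accepts;*
- *identifiable if it runs forever;*
- *not identifiable if it rejects.*

Combining this with Theorem 2 gives our main result.

**Theorem 3 (Undecidability).** *Deciding whether a cluster query is identifiable in a C-DAG is $\Pi^0_1$-complete. Deciding whether it is identifiable in closed form is undecidable. Both statements hold for C-DAGs with no bidirected edges, no self-loops and clusters of size at most two, and for queries with three singleton treatments and one singleton outcome.*

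In these instances, the truncated factorization identifies the query in each compatible graph separately. What cannot be decided is whether the answers agree.

By a *calculus* we mean any system of finite derivations that an algorithm can check. It is *sound* if it certifies only identifiable queries, and *globally complete* if it certifies all of them.

**Corollary 1 (No complete calculus).**

1. *No sound calculus for cyclic C-DAGs is globally complete. This includes the calculus of Yvernes et al. (2025a) and all its sound extensions.*
2. *No computable function of the C-DAG bounds the number of values per variable needed to exhibit non-identifiability.*

## 5 Discussion

**On atomic completeness.** The failure of a single rule is witnessed by one graph, which is why it can be tested with three variables per cluster. Non-identifiability is witnessed by two models with a common distribution. Our clusters are already small, and it is the ranges of the variables that cannot be bounded.

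**Micro-level interventions.** The class $\mathcal C(\mathcal G^C)$ is itself a described collection, with one latent variable for each set of variables that may share an exogenous cause. Theorem 1 therefore turns a query on individual variables into an equivalent cluster query in another C-DAG. The reduction is polynomial when $\mathcal G^C$ has no bidirected edges.

**Inactive arrows.** Undecidability does not depend on functions that ignore their arguments. The two graphs built in the proof of Theorem 2 have the same skeleton. For each skeleton edge, take a fresh pair of fair bits with correlation $1/2$ and append one bit to each endpoint. Either orientation of the edge generates this pair. The two models still have the same positive distribution and disagree on the query, and now every conditional distribution depends on all its parents.

**What is not covered.** Our constructions use singleton clusters on cycles. They do not settle the setting of Ferreira and Assaad (2025), where cluster sizes are unknown or such singletons are excluded. We also do not address identification under a faithfulness assumption.

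## 6 Conclusion

Relaxing partition admissibility makes C-DAGs as expressive, for identification, as arbitrary collections of causal graphs. Clusters of two variables suffice for this, and they make identifiability undecidable even when nothing is hidden. A complete identification algorithm must therefore restrict the clusterings or the models, for example by fixing the ranges of the variables.

## References

- Anand, T. V., Ribeiro, A. H., Tian, J., and Bareinboim, E. (2023). Causal effect identification in cluster DAGs. *AAAI*.
- Conway, J. H. (1972). Unpredictable iterations. *Proc. Number Theory Conference, Boulder*.
- Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*, 46.
- Ferreira, S. and Assaad, C. K. (2025). Identifying macro causal effects in a C-DMG over ADMGs. arXiv:2504.01551.
- Gurevich, Y. and Lewis, H. R. (1984). The word problem for cancellation semigroups with zero. *Journal of Symbolic Logic*, 49.
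- Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.
- Kivva, Y., Novik, A., and Kiyavash, N. (2026). On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.
- Kühne, L. and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.
- Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69.
- Li, C. T. (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.
- Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Pearl, J. (2009). *Causality*, 2nd edition. Cambridge University Press.
- Rosset, D., Gisin, N., and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18.
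- Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.
- Yvernes, C., Devijver, E., Ribeiro, A. H., Clausel, M., and Gaussier, E. (2025a). Relaxing partition admissibility in Cluster-DAGs: a causal calculus with arbitrary variable clustering. *NeurIPS*. arXiv:2511.01396.
- Yvernes, C., Devijver, E., Clausel, M., and Gaussier, E. (2025b). Identifiability in causal abstractions: a hierarchy of criteria. arXiv:2507.06213.

## A Glossary of Notations

- $\mathcal G^C$, $\mathcal G^m$: a C-DAG and a compatible diagram.
- $\mathfrak F$, $\mathcal G(\beta)$: a collection of graphs and the member selected by $\beta$.
- $\mathcal M$, $m$: the added treatments and their joint value.
- *Kernel*: a conditional distribution, viewed as a stochastic matrix.

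Other notation is local to its subsection.

## B Technical Appendices

### B.1 Proof of Theorem 1

The C-DAG has polynomially many clusters and is written down directly from $\Phi$. We pass between its models and those of $\mathfrak F$ in both directions.

**Lemma 1 (Projection).** *Take a positive model of $\mathcal G^C_\Phi$ and fix $m$. There is a positive model of $\mathfrak F$ whose distribution under each intervention $do(x)$ on $\mathcal V$, including the empty one, is the distribution of $\mathcal V$ under $do(x,m)$. Its observational distribution is*
$$P(v\mid do(m))=\sum_w\frac{P(v,w,m)}{\prod_\lambda P(m_\lambda\mid \mathrm{pa}(M_\lambda))},\tag{1}$$
*where $w$ ranges over the values of the relay variables. This expression is the same for all compatible graphs.*

*Proof.* No bidirected edge meets $M_\lambda$, so $P(m_\lambda\mid \mathrm{pa}(M_\lambda))$ is a factor of the joint distribution, and intervening removes it. The parents of $M_\lambda$ are singletons, so they do not depend on the compatible graph. This gives (1), which is positive.

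Set $\mathcal M=m$ and substitute the equations of each ladder into the equation of its last variable $V$. Call $(U,V)$ *live* if the $U$-port has a directed path to $V$ inside the ladder. The resulting equation for $V$ involves an observed variable $U$ only if $(U,V)$ is live.

Next consider an exogenous variable with children in two different ladders. These two children are joined by a bidirected edge, so both are $U$-ports for one $U\in\mathcal L$. Any further child lies in a different ladder from one of them, so it is a $U$-port too. Group all such exogenous variables into the latent variable $U$. It enters the equation for $V$ only if $(U,V)$ is live. Every other exogenous variable in that equation is private to the ladder.

Suppose that some pair is live. Its path crosses an open relay in every clause layer. By Example 1, the labels of all open relays are consistent, so they extend to an assignment $\beta$, and $\beta$ satisfies $\Phi$. Every live pair $(U,V)$ has an open relay labelled $b_{UV}$, so it is an arrow of $\mathcal G(\beta)$. If no pair is live, take any satisfying $\beta$.

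In either case the new equations form a model of $\mathcal G(\beta)$. The substitution commutes with interventions on $\mathcal V$. ∎

**Lemma 2 (Lifting).** *For every model of $\mathfrak F$ with observational distribution $P$, there is a model of $\mathcal G^C_\Phi$ with observational distribution $\widetilde P$ in which $do(x,m)$ has the same effect on $\mathcal V$ as $do(x)$ has in the original model.*

*Proof.* Let the model have graph $\mathcal G(\beta)$, where $\beta$ satisfies $\Phi$. In each layer choose one relay whose label is true. Wire the chosen relays as $R\to C_1\to R'$, and the others as $C_1\to R'$ and $R\to C_2$. Include all arrows between singletons and all permitted bidirected edges. This realizes exactly the edges of $\mathcal G^C_\Phi$. The graph is acyclic, with the following topological order:

1. gate variables that meet no arrow, and then $C_1,R'$ of each unchosen relay;
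2. the $M_\lambda$ with $\lambda$ true, whose parents are exits of unchosen relays;
3. for each $V$, in a topological order of $\mathcal G(\beta)$, the chosen relays of its ladder in sequence and then $V$;
4. the $M_\lambda$ with $\lambda$ false;
5. $R,C_2$ of each unchosen relay.

In step 3, the $U$-port belongs to a chosen relay exactly when $U\to V$ is in $\mathcal G(\beta)$.

By (F), we may identify the range of each $U\in\mathcal V\cup\mathcal L$ with $\mathbb Z_{n_U}$, where $n_U$ depends only on the observed ranges. Give all auxiliary variables the range $\mathbb A=\prod_U\mathbb Z_{n_U}$.

The chosen relays of a ladder form a path $W_1\to\dots\to W_t\to V$. If $W_i$ is a $U$-port, let $e_i\in\mathbb A$ have the value of $U$ in coordinate $U$ and zeros elsewhere. Otherwise let $e_i=0$. Take independent uniform exogenous keys $K_i\in\mathbb A$, with $K_i$ shared by $W_i$ and its successor on the path. With $W_0=K_0=0$, set
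$$W_i=W_{i-1}-K_{i-1}+e_i+K_i.$$
Then $W_i=e_1+\dots+e_i+K_i$. The variable $V$ reads its original parents from $W_t-K_t$ and applies its original function. All remaining auxiliary variables are independent and uniform. Each key and each latent variable is shared only along permitted bidirected edges, and any unused bidirected edge receives an ignored exogenous variable.

The variables of $\mathcal V$ obey their original equations for every $m$. Given the original exogenous variables, the $e_i$ are fixed, so the $W_i$ of all ladders are independent and uniform. The observational distribution is therefore $\widetilde P$. ∎

*Proof of Theorem 1.* Formula (1) sends $\widetilde P$ to $P$, so the two lemmas give statement 2. Statement 2 transfers non-identifiability from $\mathfrak F$ to the C-DAG.

Conversely, suppose that two positive models of the C-DAG have the same distribution and disagree on the query at some $m$. By Lemma 1 they project to positive models of $\mathfrak F$ that have the same distribution and disagree on $P(y\mid do(x))$.

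Neither lemma uses an upper bound on the size of a gate. ∎

### B.2 Proof of Theorem 2

**From the list to the C-DAG.** Fix a compatible graph and a gadget $(V,i)$. Since $C\rightleftarrows V$ and the graph is acyclic, one variable $C^-$ of $C$ is a parent of $V$ and the other, $C^+$, is a child of $V$. Likewise $D^-\to R\to D^+$. Call the gadget *open* if $R\to C^-$. If it is not open, $C^-$ has no parent.

Suppose that it is open. Then $M_i$ is an ancestor of both variables of $C$, and hence of $M_j$ for every $j\ne i$. By acyclicity, all open gadgets have the same index $i$. Moreover, $V\to D^-$ is absent from an open gadget, since it would close the cycle $D^-\to R\to C^-\to V$. The parents of $D^-$ thus lie in $\Pi$.

The parents of $V$ are the variables $C^-$ of its $k$ gadgets. After $do(m)$, substitution therefore expresses each $V$ as a function of $\mathrm{Pa}(V,\mathcal G_i)$ and of noises private to $V$ and its gadgets. If no gadget is open, any $i$ will do. We obtain a model of $\mathcal G_i$ with observational distribution
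$$P(v\mid do(m))=\sum_s\frac{P(v,s,m)}{\prod_jP(m_j\mid s_j)},\tag{2}$$
which is positive when $P$ is. Identifiability transfers as in B.1. A closed form transfers by substituting (2) into it.

**From the C-DAG to the list.** We prove the contrapositive. Suppose that two positive models of the list have the same distribution $P$ and disagree on the query. By the truncated factorization they use different graphs, say $\mathcal G_1$ and $\mathcal G_2$.

Fix a gadget $(V,i)$ with $i\in\{1,2\}$. Give $R,C_1,D_1$ the range of $V$, and write $r,c,d,\pi$ for values of $R,C_1,D_1,\Pi$. Let $N_\eta$ be the kernel that keeps its input with probability $1-\eta$ and otherwise draws uniformly. Its inverse has row sums one and tends to the identity as $\eta\to0$. Multiplying a fixed positive kernel by $N_\eta^{-1}$, on either side, thus gives a positive kernel for small $\eta$.

Choose $N=N_\eta$ with $\eta>0$ and a positive kernel $\alpha$ such that $\sum_r\alpha(r\mid\pi)N^2(r,v)=P(v\mid\pi)$. Define the kernels
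$$\rho(r\mid v,\pi)=\frac{\alpha(r\mid\pi)N^2(r,v)}{P(v\mid\pi)},\qquad \gamma(c\mid r,v)=\frac{N(r,c)N(c,v)}{N^2(r,v)}.$$
Then choose $N'=N_{\eta'}$ with $\eta'>0$ and a positive kernel $\rho'$ such that $\sum_dN'(v,d)\rho'(r\mid d,\pi)=\rho(r\mid v,\pi)$. Define the kernel
$$\delta(d\mid r,v,\pi)=\frac{N'(v,d)\rho'(r\mid d,\pi)}{\rho(r\mid v,\pi)}.$$
These definitions give
$$\alpha(r\mid\pi)\,N(r,c)\,N(c,v)\,\delta(d\mid r,v,\pi)=P(v\mid\pi)\,N'(v,d)\,\rho'(r\mid d,\pi)\,\gamma(c\mid r,v).\tag{3}$$

Every gadget, of any index $i$, receives the arrows
$$\Pi\to R,\quad \Pi\to D_1,\quad V\to D_1,\quad R\to C_1,\quad M_i\to R,\quad C_2\to S_j\ \ (j\ne i),$$
together with one of two wirings:

- *forward*: $C_1\to V\to C_2$ and $D_2\to R\to D_1$;
- *backward*: $C_2\to V\to C_1$ and $D_1\to R\to D_2$.

Let $\mathcal G^m_i$ have all arrows $S_j\to M_j$, with the gadgets of index $i$ wired forward and the others backward. It realizes exactly the edges of the C-DAG. It is acyclic, hence compatible, with the following topological order:

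1. $D_2$ of forward gadgets and $C_2$ of backward gadgets;
2. $S_i,M_i$;
3. $R,C_1,V$ of each forward gadget, in a topological order of $\mathcal G_i$;
4. $C_2,D_1$ of forward gadgets;
5. $S_j,M_j$ for $j\ne i$;
6. $D_1,R,C_1,D_2$ of each backward gadget.

Define a model of $\mathcal G^m_1$ as follows. Use the four kernels on the left of (3) for gadgets of index 1, and the last three kernels on the right for gadgets of index 2. Let all other variables be independent fair bits. Since $P$ factorizes along $\mathcal G_1$, equation (3) shows that the joint distribution is the uniform law of those bits times
$$P(v)\prod_{\text{gadgets of index }1\text{ or }2}N'\,\rho'\,\gamma .$$
This distribution is positive and symmetric in the two indices. The analogous model of $\mathcal G^m_2$ therefore has the same distribution.

In the model of $\mathcal G^m_i$, summing out the auxiliary variables leaves each $V$ with the mechanism $P(v\mid\mathrm{pa}(V,\mathcal G_i))$, for every $m$. So $P(y\mid do(x,m))$ equals the original query in $\mathcal G_i$, and the two models disagree. ∎

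### B.3 Proof of Proposition 1

We turn the machine into a rewriting system on walks, then into independence statements, and finally into two DAGs.

#### B.3.1 From a machine to walks

We use the arithmetic coding of Conway (1972), with a clock. Give each state $s$ its own prime $p_s>5$. Code state $s$, counters $c_1,c_2$ and time $t$ by $p_s2^{c_1}3^{c_2}5^t$. Let $n_0$ be the initial code and put $\mu=30\prod_sp_s$.

Among the residues $j\in[0,\mu)$ divisible by exactly one $p_s$, let $J$ contain those with $s$ non-halting, and $J^+$ those with $s$ accepting. One step of the machine multiplies a code of residue $j\in J$ by $\rho_j=5\kappa p_{s'}/p_s$. Here $j$ determines the next state $s'$ and the factor $\kappa\in\{1,2,3,\frac12,\frac13\}$. Both $a_j=\rho_j\mu$ and $b_j=\rho_jj$ are positive integers. The run is thus the orbit of $n_0$ under the partial map
$$g(\mu r+j)=a_jr+b_j\qquad(j\in J),$$
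which always raises the exponent of 5 by one.

A *configuration* is a triple $(q,l,r)$ with integers $l,r\ge0$. Its *head* $q$ is one of $Q,Q'$, or $F_j,F'_j$ with $j\in J$, or $Z_j$ with $j\in J\cup J^+$. For $Z_j$ we require $l=0$. The following symmetric moves divide by $\mu$ and then multiply by $a_j$:
$$\begin{aligned}
(Q',l,r)&\sim(Q,l+\mu,r), & (Q',l,r)&\sim(Q,l,r+1),\\
(Z_j,0,r)&\sim(Q,j,r), & (Z_j,0,r)&\sim(F_j,b_j,r)\quad(j\in J),\\
(F'_j,l,r)&\sim(F_j,l,r+1), & (F'_j,l,r)&\sim(F_j,l+a_j,r),\\
(F_j,l,0)&\sim(Q,l,0).
\end{aligned}$$

**Lemma 3.** *Consider the configurations connected to $(Q,n_0,0)$. If the machine runs forever, they are infinite in number. If it accepts, one has a head $Z_j$ with $j\in J^+$. If it rejects, they are finite in number and none has such a head.*

*Proof.* The moves connect $(Q,\mu r+j,0)$ to $(Z_j,0,r)$ for $j\in J\cup J^+$, and then to $(Q,g(\mu r+j),0)$ for $j\in J$. This proves the first two claims.

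Give a configuration with head $Q,Q',Z_j,F_j,F'_j$ the respective *value*
$$l+\mu r,\qquad l+\mu(r+1),\qquad j+\mu r,\qquad l+a_jr,\qquad l+a_j(r+1).$$
Each value is taken finitely often. A move between $Z_j$ and $F_j$ joins values $n$ and $g(n)$. Every other move preserves the value.

Suppose that the machine rejects, with final code $n_*$. Since $g(n_*)$ is undefined, the set $\{n:g^t(n)=n_*\text{ for some }t\ge0\}$ is closed under $g$ and under preimages. It contains $n_0$, so it contains the value of every connected configuration. It is finite, because $g$ is finite-to-one and $t$ is at most the exponent of 5 in $n_*$. None of its members has residue in $J^+$. ∎

Choose $K$ larger than $\mu$, $n_0$ and all $a_j,b_j$. Let $\Gamma$ have as vertices $X$, $Y$, the heads, and $L_i,R_i$ for $i$ modulo $K$. Its arrows are
$$X\to Y,\qquad X\to L_1,\qquad L_i\to L_{i+1},\qquad R_{i+1}\to R_i,\qquad R_1\to Y,$$
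together with arrows from $X$ and every $L_i$ to every head, and from every head to $Y$ and every $R_i$. It has no loops or 2-cycles. Identify $(q,l,r)$ with the walk
$$X\,L_1\cdots L_l\;q\;R_r\cdots R_1\,Y.$$

Read from left to right, each move replaces a subwalk $A\,q\,B$ by another walk from $A$ to $B$. Both are simple paths, by the choice of $K$. Their interiors are disjoint, because the head changes. Call each of these finitely many pairs of paths a *relation*. Add one more relation, between $XY$ and the path $(Q,n_0,0)$.

Two walks are *equivalent* if one can be turned into the other by repeatedly replacing one side of a relation by the other side. The conditions $l=0$ and $r=0$ say that $A=X$ and $B=Y$, respectively. So, apart from the added relation, the replacements that apply to a configuration are exactly its moves. The class $\mathcal K$ of $XY$ therefore consists of $XY$ and the configurations in Lemma 3.

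#### B.3.2 From walks to independence statements

For each relation, with paths from $A$ to $B$, add a new vertex $H$ and an arrow $H\to B$. Add also an arrow $V\to H$ for each vertex $V\ne B$ on either path. For each arrow $V\to V'$ on either path, declare a *triangle*: it is $(V,V',H)$ if $V'\ne B$, and $(V,H,B)$ otherwise.

Every triangle $(A,C,B)$ has arrows $A\to C\to B$ and $A\to B$. The enlarged graph has no 2-cycles, so distinct triangles have distinct vertex sets.

Regard the vertices as random variables. Let $\mathcal S$ consist of the statements $A\perp B\mid C$ for all triangles $(A,C,B)$, and $X\perp Z_j$ for all $j\in J^+$. We regard the latter as conditioned on a constant variable $\top$. No statement conditions on $Y$.

An *elementary step* on a sequence of variables replaces $AB$ by $ACB$, or conversely, for a statement $A\perp B\mid C$ of $\mathcal S$. Either side of a relation can be turned into $AHB$ by elementary steps: insert $H$ before $B$, then delete the interior vertices from right to left. Equivalent walks are thus joined by elementary steps.

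For a positive distribution, write $P_{AB}$ for the matrix $(P(b\mid a))_{a,b}$, and $P_w$ for the product of these matrices along a sequence $w$. The statement $A\perp B\mid C$ implies $P_{AB}=P_{AC}P_{CB}$. So under $\mathcal S$, elementary steps preserve $P_w$.

**Lemma 4.**

1. *If the machine runs forever, every positive distribution satisfying $\mathcal S$ has $X\perp Y$.*
2. *If it accepts, finitely many elementary steps turn $XY$ into a sequence $w$ such that $P_w(x,y)=P(y)$ for every positive $P$.*
3. *If it rejects, there is an $n$ such that, with all ranges equal to $\{\pm1\}^n$, distributions arbitrarily close to uniform satisfy $\mathcal S$ but not $X\perp Y$.*

*Proof.* (1) The class $\mathcal K$ contains arbitrarily long walks $w$, and $P_{XY}=P_w$ for each. Each factor is one of finitely many positive stochastic matrices, and so contracts total variation distance by a fixed factor below one. Hence all rows of $P_{XY}$ are equal.

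(2) Reach a configuration $XZ_j\cdots Y$ with $j\in J^+$, and insert $\top$ after $X$. Every row of $P_{X\top}P_{\top Z_j}$ is the marginal of $Z_j$. Each later factor sends one marginal to the next.

(3) We first represent the arrows by matrices. Sending to zero every word that does not divide a given one is a standard device in semigroup theory (cf. Gurevich and Lewis, 1984).

Let $I$ be the set of equivalence classes of prefixes of walks in $\mathcal K$. Any walk equivalent to such a prefix is again such a prefix. Since $\mathcal K$ is finite, $I$ is finite and so is each class in it. Put $n=|I|$, and let $h(u)$ be the largest length of a walk in the class $[u]$.

For $0<\varepsilon<1$ and a walk $w$ of $\Gamma$ with at least one arrow, define the $I\times I$ matrix
$$T_w([u],[u'])=\begin{cases}\varepsilon^{2(h(u')-h(u))}&\text{if the concatenation }uw\text{ exists and is equivalent to }u',\\0&\text{otherwise.}\end{cases}$$
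These matrices have the following properties.

- Their entries are at most $\varepsilon^2$, since $h(uw)>h(u)$.
- Equivalent walks have equal matrices.
- $T_{ww'}=T_wT_{w'}$, since $[uww']\in I$ implies $[uw]\in I$ and the exponents add.
- $T_{XY}\ne0$, and by Lemma 3, $T_{XZ_j}=0$ for $j\in J^+$.

For the vertex $H$ of a relation ending in $B$, put $T_{HB}=\varepsilon\,\mathrm{Id}$ and $T_{VH}=\varepsilon^{-1}T_w$, where $w$ is the part of the relation's path from $V$ to $B$. At the common first vertex, the two choices of $w$ are equivalent. Now all entries are at most $\varepsilon$, and $T_{AB}=T_{AC}T_{CB}$ for every triangle $(A,C,B)$.

Write $z_V\in\{\pm1\}^n$ for the value of $V$. For each arrow put $\varphi_{AB}=z_A^{\mathsf T}T_{AB}z_B$, and for each triangle put $\psi_{ACB}=\varphi_{AC}\varphi_{CB}-\varphi_{AB}$. Each of these functions averages to zero in each of its arguments. For the argument $z_C$ of $\psi_{ACB}$, this follows from $T_{AB}=T_{AC}T_{CB}$. For small $\varepsilon$,
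$$1+\sum_{\text{arrows}}\varphi+\sum_{\text{triangles}}\psi$$
is a positive density relative to the uniform law, and it tends to 1 as $\varepsilon\to0$.

Its marginal on a triangle is
$$1+\varphi_{AC}+\varphi_{CB}+\varphi_{AB}+\psi_{ACB}=(1+\varphi_{AC})(1+\varphi_{CB}),$$
so $A\perp B\mid C$. Its marginal on an arrow is $1+\varphi_{AB}$. Hence $X\perp Z_j$ for $j\in J^+$, while $X$ and $Y$ are dependent. ∎

#### B.3.3 From independence statements to two DAGs

List $\mathcal S$ as $A_t\perp B_t\mid C_t$ for $t=1,\dots,\ell$. For each variable $V$ take copies $V^0,\dots,V^{\ell+1}$, and write $V^*=V^{\ell+1}$. Let $\mathcal W$ be the set of all copies. The constant $\top$ is not copied, and $\top^*$ means $\top$.

The *dependents* are the following variables:

- for each $t$, the variable $B_t^t$, with *partner* $A_t^t$ and *parent* $C_t^*$ (no parent if $C_t=\top$);
- the variable $Y^*$, with parent $X^*$ and no partner.

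The partners are pairwise distinct, no partner is a parent, and no parent or partner is a dependent. Let $\mathcal H$ be the complete undirected graph on $\mathcal W$, minus the edges from each dependent to its parent and its partner. Add an observed variable $U_e$ for each edge $e$ of $\mathcal H$. The two DAGs are as follows.

- $\mathcal G_1$ has a complete DAG on the $V^0$, and the chains $V^0\to V^1\to\dots\to V^*$. The $U_e$ come last, each with arrows from all earlier variables.
- $\mathcal G_2$ has an arrow to each dependent from its parent, and arrows from each $U_e$ to both ends of $e$.

In $\mathcal G_2$, a dependent shares no $U_e$ with its parent or partner, and these two receive arrows only from the $U_e$. So $\mathcal G_2$ implies
$$A_t^t\perp B_t^t\mid C_t^*\qquad(t=1,\dots,\ell).\tag{4}$$
For the same reason, the query equals $P(y^*\mid x^*)$ in $\mathcal G_2$. In $\mathcal G_1$ it equals $P(y^*)$, because $X^*$ is not an ancestor of $Y^*$.

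The next lemma says that, near the uniform law, $\mathcal G_2$ imposes nothing else on $\mathcal W$. Its proof follows the perturbation idea of Evans (2018).

**Lemma 5.** *Give each variable of $\mathcal W$ the range $\{\pm1\}^n$. Every distribution that satisfies (4) and is close enough to uniform is the marginal of a positive distribution that factorizes along $\mathcal G_2$.*

*Proof.* A *character* $\chi$ is a nonempty product of distinct coordinates. Its *support* is the set of variables involved. A distribution is determined by the expectations of its characters. Call $\chi$ *bound* if its support consists of a dependent and its partner, with or without its parent. Otherwise call it *free*.

A positive distribution satisfying (4) is determined by its free characters. Indeed, these determine the laws of $(A_t^t,C_t^*)$ and $(B_t^t,C_t^*)$, and (4) then determines the law of the triple.

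We claim that each free $\chi$ can be written as $\prod_{V\in F_\chi}g_V^\chi$, where $F_\chi$ is connected in $\mathcal H$, and $g_V^\chi$ is a character involving $V$ and at most its parent besides. This is clear if the support is connected.

Otherwise, note that the dependents form a clique of $\mathcal H$, and so do the other variables. The support thus consists of a nonempty set $F$ of dependents and a nonempty set $F'$ of other variables, with no edge between them. If $F'$ contained a partner, $F$ would consist of its dependent alone, and $\chi$ would be bound. So $F'$ consists of the common parent of all members of $F$. Take $F_\chi=F$ and absorb the parent's factor into one $g_V^\chi$. This proves the claim.

Let each $U_e$ be a vector of independent uniform signs $U_e^\chi$, one for each free character. Choose a spanning tree of $F_\chi$ in $\mathcal H$, and let $\sigma_V^\chi$ be the product of the $U_e^\chi$ over the tree edges at $V$. For $F\subseteq F_\chi$, the mean of $\prod_{V\in F}\sigma_V^\chi$ is 1 if $F$ is empty or equals $F_\chi$. Otherwise some tree edge leaves $F$, and the mean is 0.

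Let $f$ be the number of free characters, put $\tau=1/(2f)$, and take parameters $|\theta_\chi|<\tau$. Put $c_V^\chi=\theta_\chi$ for one chosen $V\in F_\chi$, and $c_V^\chi=\tau$ for the others. Give each $V\in\mathcal W$ the kernel
$$2^{-n}\Big(1+\sum_{\chi:\,V\in F_\chi}c_V^\chi\,\sigma_V^\chi\,g_V^\chi\Big).$$
It is positive, sums to one over $V$, and respects $\mathcal G_2$. Expanding the product of the kernels and averaging over the $U_e$ gives the density
$$1+\sum_\chi\tau^{|F_\chi|-1}\theta_\chi\,\chi+O(\|\theta\|^2)$$
on $\mathcal W$, relative to the uniform law.

The polynomial map from $\theta$ to the expectations of the free characters therefore vanishes at 0 and has an invertible diagonal Jacobian there. By the inverse function theorem, some $\theta$ matches the free expectations of any distribution close enough to uniform. The constructed distribution and the given one both satisfy (4), so they are equal. ∎

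*Proof of Proposition 1.* For a positive $P$, define the matrix
$$\Delta_t(a^*,b^*)=\frac1{P(a^*)}\sum_{a,b,c}P(a^*\mid a)\,P(b^*\mid b)\,\big[P(a,b,c)-P(a,c)P(b\mid c)\big],$$
where $a,b,c,a^*,b^*$ are values of $A_t^t,B_t^t,C_t^*,A_t^*,B_t^*$. In a model of $\mathcal G_2$, we have $\Delta_t=0$ by (4). In a model of $\mathcal G_1$, the chains give
$$P(a^*,b^*\mid a,b,c)=P(a^*\mid a)\,P(b^*\mid b),\tag{5}$$
and hence $\Delta_t=P_{A_t^*B_t^*}-P_{A_t^*C_t^*}P_{C_t^*B_t^*}$.

*The machine runs forever.* Two models of the same graph with the same positive distribution agree on the query. If a positive $P$ factorizes along both graphs, then (4) and (5) show that the starred variables satisfy $\mathcal S$. Lemma 4(1) gives $P(y^*\mid x^*)=P(y^*)$, so the query is identifiable.

*The machine accepts.* Follow the elementary steps of Lemma 4(2) on the starred variables. In a model of $\mathcal G_1$, each step changes the matrix product by a term $\pm P_u\Delta_tP_{u'}$. Telescoping gives a fixed finite sum $\Psi$ of such terms which equals $P(y^*\mid x^*)-P(y^*)$ in every positive model of $\mathcal G_1$. In every positive model of $\mathcal G_2$, we have $\Psi=0$. So $P(y^*\mid x^*)-\Psi(x^*,y^*)$ is a closed form valid in both graphs.

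*The machine rejects.* Take a distribution $P^*$ from Lemma 4(3). Let $N$ be the invertible kernel on $\{\pm1\}^n$ that keeps its input with probability $1/2$ and otherwise draws uniformly. Define the law of the $V^0$ by applying $N^{-(\ell+1)}$ to each variable of $P^*$. Use $N$ along every chain.

As $P^*$ tends to the uniform law, so does the resulting law on $\mathcal W$, which is therefore eventually a positive distribution. Its starred marginal is $P^*$. For each $t$ and $c$, the matrix $P(a^*,b^*,c)$ has rank one. It is obtained from the matrix $P(a,b,c)$ by multiplying on both sides by invertible matrices. So the latter also has rank one, and (4) holds.

Lemma 5 extends this law to a positive distribution that factorizes along $\mathcal G_2$. The extension also factorizes along $\mathcal G_1$, because there each $U_e$ has arrows from all earlier variables. Since $X^*$ and $Y^*$ are dependent, the two graphs give different values to the query. ∎

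### B.4 Proofs of Theorem 3 and Corollary 1

Apply Theorem 2 to the two DAGs of Proposition 1. The resulting C-DAG and the query $P(y^*\mid do(x^*,m_1,m_2))$ have the required form. They inherit all three conclusions of the proposition.

For machines that can halt only by rejecting, the query is identifiable exactly when the machine runs forever. This gives $\Pi^0_1$-hardness. An algorithm for closed-form identifiability would separate the accepting machines from the rejecting ones. This is impossible, because those two sets are recursively inseparable.

For membership in $\Pi^0_1$, take any C-DAG and fix the observed ranges. Merge exogenous variables that have the same children, and apply (F). This leaves finitely many choices of diagrams and function tables for a pair of models. For each choice, positivity, equality of the observational distributions and disagreement on the query are polynomial conditions on the exogenous probabilities. Their feasibility over the reals is decidable (Tarski, 1951). Trying all ranges enumerates the non-identifiable instances. This proves Theorem 3.

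A sound and globally complete calculus would also enumerate the identifiable instances, and identifiability would then be decidable. A computable bound on the ranges would make the search above finite, with the same consequence. This proves Corollary 1. ∎
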